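# The Model Order Needed for a Common Lyapunov Function in Adaptive Output Feedback MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive output feedback model predictive control (MPC) can be built on an observable canonical model whose coefficients lie in a polytope with a common quadratically stabilizing gain. This work determines what that assumption costs. We consider stable single-input single-output plants of order $n$ whose norm-bounded uncertainty is a fraction $\epsilon$ of the small-gain limit, so that a common Lyapunov function exists in physical coordinates. With a canonical model of order $n$, the largest $\epsilon$ for which the assumption can be guaranteed is of order $1/n$. If the models may contain pole-zero cancellations, then for fixed $\epsilon$ and $n\to\infty$ the worst-case order needed is $(\tfrac12+o(1))\,n\log n/\log(1/\epsilon)$. Below this order there is a family for which every convex set of exact models contains a periodic parameter path that no controller can stabilize, even with advance knowledge of the path. In contrast, stability of every frozen model can be achieved with an order linear in $n$.

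## I. Introduction

Tube-based adaptive MPC enforces hard constraints by predicting with every model in a convex parameter set. Its terminal ingredients usually rest on one gain and one quadratic Lyapunov function that are valid over the whole set [2], [3]. With state measurements, this assumption is made in physical coordinates, where the parameters often enter affinely. With output measurements only, Dey and Bhasin [1] make the same assumption in observable canonical coordinates, because the adaptive observer needs a linear regression. The canonical coefficients are nonlinear in the physical parameters, and the projection in the update law requires a convex set of them. The assumption may therefore be lost in the change of coordinates.

Several results bear on this loss. Convex combinations of stable polynomials need not be stable, and their zeros can be located by an angle argument [5]. A phase condition decides whether a polynomial family can be made positive real by one common divisor [6]. Common Lyapunov functions for a pair of companion matrices are characterized in [7], and limits of quadratic stabilization in fixed coordinates are studied in [8]. The recent scheme [4] removes the common gain from [1], but still requires each member of a canonical polytope to be stabilizable.

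The closest work is that of Hardt, Ma and Recht [9]. They multiply the numerator and denominator of a plant by a common factor, so that the denominator enters a convex set on which gradient descent succeeds. We borrow this idea. Their result is a sufficient condition for identification, under a separation condition on the poles. It concerns neither a common Lyapunov function nor a lower bound on the order.

In this paper, we determine how far the parametrization of [1] can be pushed, with or without such factors. The results concern stable single-input single-output (SISO) families of order $n$ and relative uncertainty $\epsilon$ (Assumption 1), and convex model sets that reproduce every plant exactly.

- At the minimal order used in [1], a common Lyapunov function always exists if $\epsilon\le1/(4n)$. If $\epsilon>\tan(\pi/2n)$, the model set may be forced to contain an unstabilizable model, which also excludes [4] (Theorem 1).
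- For fixed $\epsilon$, the order $(\frac12+o(1))\,n\log n/\log(1/\epsilon)$ always suffices, however light the damping and however close the poles (Theorem 2).
- This order is necessary in the worst case, including the constant $\frac12$ (Theorem 4). The lower bound holds for any Lyapunov function and any control law, provided the guarantee has to cover every parameter path in the model set.
- If only the frozen models have to be stable, any order above $n(1+\epsilon)/(1-\epsilon)$ suffices (Theorem 3).

To our knowledge, no such bounds on the order were known. The main difficulty is the lower bound, since the designer may choose a different cancelling factor for every plant and may also use feedback.

### A. Notations

$\mathbb D$ is the open unit disc, $\mathbb T$ is its boundary, and $H^2$, $H^\infty$ are the Hardy spaces on $\mathbb D$. The Euclidean and induced norms are written $\|\cdot\|$, and logarithms are natural. A polynomial or matrix is Schur if its zeros or eigenvalues lie in $\mathbb D$. For a real Schur matrix $A$ with eigenvalues $\lambda_i$, we write
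$$\chi_A(z)=\det(zI-A),\qquad \chi_A^*(z)=\det(I-zA),\qquad \mathcal B_A=\chi_A/\chi_A^*,$$
$$\tau_A(z)=\sum_i\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\quad(z\in\mathbb T).$$
Thus $\mathcal B_A$ is a Blaschke product, and $\tau_A=|\mathcal B_A'|$ has mean $n$ on $\mathbb T$. The subscript $0$ refers to the nominal matrix $A_0$. The forward shift on sequences is $\mathsf q$. The letter $N$ denotes a model order, not a horizon.

## II. Problem Formulation

Consider a bounded family of real SISO plants $(A,B,C)$ of order $n$.

**Assumption 1 (radius $\epsilon\in(0,1)$).** There are real matrices $A_0,E_1,E_2,H$ such that $A_0$ is Schur and
$$M(z)=H+E_2(zI-A_0)^{-1}E_1$$
satisfies $\|M(z)\|\le1$ on $\mathbb T$. Every state matrix of the family has the form
$$A_\Delta=A_0+E_1\Delta(I-H\Delta)^{-1}E_2,\qquad \Delta\text{ real},\quad\|\Delta\|\le\epsilon.\tag{1}$$

By the bounded real lemma, such a family has a common quadratic Lyapunov function in physical coordinates. Matrices with $\|A\|\le\epsilon$ form a special case.

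A *model of order $N$* is a pair $\psi=(g,b)$ of real polynomials, with $g$ monic of degree $N$ and $\deg b<N$. Identify $x\in\mathbb R^N$ with the polynomial $\sum_ix^{(i)}z^{N-i}$. The observable canonical realization of $b/g$ is then
$$x_{t+1}(z)=z\,x_t(z)-g(z)\,y_t+b(z)\,u_t,\qquad y_t=x_t^{(1)}.\tag{2}$$
Its matrices are denoted $(A_g,B_b,C_N)$. This is the form used in [1].

A *cover* of the family is a convex set $\Psi$ of models of one order that contains, for each plant, a model with the same transfer function. The design in [1] requires, for given $Q,R\succ0$, a pair $P\succ0$, $K$ with
$$P-(A_g+B_bK)^\intercal P(A_g+B_bK)\succeq Q+K^\intercal RK\qquad\forall (g,b)\in\Psi.\tag{3}$$

We call a cover *obstructed* if it contains a $T$-periodic sequence $\psi_t$ with the following property. For some row vector $c\ne0$ and some $\Lambda>1$, the time-varying system (2) satisfies
$$c\,x_T=\Lambda\,c\,x_0\qquad\text{for every }x_0\text{ and every input sequence}.\tag{4}$$
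An obstructed cover violates (3). It also admits no bounded robust control invariant set with nonempty interior, even if the controller knows the state and the whole parameter path.

Let $N_{\rm Q}(n,\epsilon)$ be the least $N$ such that every family of order at most $n$ and radius $\epsilon$ has a polytopic cover of order at most $N$ satisfying (3). Define $N_{\rm S}(n,\epsilon)$ in the same way, but ask only for a cover that is not obstructed. Clearly $N_{\rm S}\le N_{\rm Q}$. The objective is to determine both quantities.

## III. Covers of Minimal Order

Our common Lyapunov functions all come from the following small-gain statement.

**Lemma 1.** Let $f$ be a real monic Schur polynomial of degree $N$. Let $h_1,\dots,h_m$ be real polynomials of degree less than $N$, with $\sum_i|h_i|^2\le|f|^2$ on $\mathbb T$, and let $\gamma<1$. Suppose that, for every plant, $\chi_A$ divides some $g=f+\sum_iv_ih_i$ with $v\in\mathbb R^m$ and $\|v\|\le\gamma$. Then the family has a polytopic cover of order $N$ that satisfies (3) with $K=0$.

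*Proof.* Choose $\gamma'\in(\gamma,1)$ and a polytope of vectors $v$ between the balls of radii $\gamma$ and $\gamma'$. The numerators $b=g\,C(zI-A)^{-1}B$ form a bounded set of polynomials, which we enclose in a second polytope. The product of the two polytopes gives a cover.

Let $L$ have the coefficient vectors of the $h_i$ as columns. Then $A_g=A_f-LvC_N$, and $C_N(zI-A_f)^{-1}L=[h_i/f]_i$ has norm at most one on $\mathbb T$. The bounded real lemma gives $P\succ0$ and $\mu>0$ such that
$$\|A_fx+Lw\|_P^2-\|x\|_P^2\le\|w\|^2-\gamma'^2(C_Nx)^2-\mu\|x\|^2$$
for all $x,w$, where $\|x\|_P^2=x^\intercal Px$. Put $w=-vC_Nx$ and scale $P$. ∎

**Theorem 1.**

(a) If $\epsilon\le1/(4n)$, every family of order $n$ and radius $\epsilon$ has a polytopic cover of order $n$ satisfying (3).

(b) If $n\ge3$ and $\tan(\pi/2n)<\epsilon<1$, there is a line segment of controllable and observable plants of order $n$ with $\|A\|\le\epsilon$, such that every cover of order $n$ contains an unstabilizable model.

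*Proof.* (a) The maximum principle gives $\|H\|\le1$, so $M_0=M-H$ has norm at most $2$ on $\mathbb T$. Write $A_\Delta=A_0+E_1XE_2$ with $\|X\|\le a:=\epsilon/(1-\epsilon)$. After projecting onto the row space of $E_1$, we may assume that $X$ has rank at most $n$, as $M_0$ does. Expansion in minors gives
$$\chi_{A_\Delta}=\chi_0\det(I-XM_0)=\chi_0+\sum_{j=1}^n(-1)^j\sum_{|I|=|I'|=j}\det X_{I,I'}\;\chi_0\det(M_0)_{I',I}.$$
Each $\chi_0\det(M_0)_{I',I}$ is, up to sign, the determinant of a bordering of $zI-A_0$, and $M_0(\infty)=0$. It is therefore a polynomial of degree less than $n$.

For any matrix $Y$ of rank at most $n$, the squared moduli of the $j\times j$ minors sum to at most $\binom nj\|Y\|^{2j}$. Set $\gamma=(1+2a)^n-1\le e^{2/3}-1<1$, and
$$v_{I,I'}=(-1)^j\gamma^{1/2}(2/a)^{j/2}\det X_{I,I'},\qquad h_{I,I'}=\gamma^{-1/2}(a/2)^{j/2}\chi_0\det(M_0)_{I',I}.$$
Then $\|v\|\le\gamma$ and $\sum|h_{I,I'}|^2\le|\chi_0|^2$ on $\mathbb T$, so Lemma 1 applies.

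(b) Let $\theta_0=\tan(\pi/2n)$, and let $S$ be the upper shift matrix. Take $A=\theta I+(\epsilon-\theta_0)S$ with $|\theta|\le\theta_0$, and $C=C_n$. One fixed vector $B$ gives the transfer functions
$$\frac{(z-\theta)^2+1-\theta_0^2}{(z-\theta)^n},\tag{5}$$
all of which have order exactly $n$. A cover of order $n$ contains the midpoint of the models with $\theta=\pm\theta_0$. Its numerator is $z^2+1$. Its denominator at $z=\mathrm i$ equals $\mathrm i^n\operatorname{Re}(1+\mathrm i\theta_0)^n=0$. By (2), this model satisfies $x_{t+1}(\mathrm i)=\mathrm i\,x_t(\mathrm i)$ for every input. ∎

The angle $\pi/2n$ in part (b) comes from the classical argument in [5].

## IV. Overparametrized Covers

Fix a plant with $A=A_\Delta$, and put $A(\zeta)=A_{\zeta\Delta/\epsilon}$ for $\zeta\in\mathbb D$. We have
$$\det(I-\Delta H)\,\chi_{A_\Delta}(z)=\chi_0(z)\det\big(I-\Delta M(z)\big),$$
also for complex $\Delta$, and $\|M(z)\|\le1$ for $|z|\ge1$. Hence $A(\zeta)$ is an analytic family of Schur matrices with $A(0)=A_0$ and $A(\epsilon)=A$.

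### A. Common Lyapunov function

We use the corona theorem in the following form (see [10] for a sharper bound). Suppose $F_1,F_2\in H^\infty$ are bounded by $3$, and $|F_1|+|F_2|\ge\alpha$ on $\mathbb D$ with $0<\alpha\le1$. Then $U_1F_1+U_2F_2=1$ for some $U_1,U_2\in H^\infty$ bounded by an absolute constant times $\alpha^{-3}$. Its use for resolvent estimates is standard [11].

**Lemma 2.** Let $X$ be multiplication by $\mathcal B_0$ on the quotient space $H^2/\mathcal B_AH^2$. There is an absolute constant $c_1$ such that $\|X^{k-1}\|\le c_1k^3\epsilon^{k-3}$ for all $k\ge1$.

*Proof.* For $z\in\mathbb D$, the function
$$\zeta\mapsto\det(zI-A(\zeta))/\det(I-\bar zA(\zeta))$$
maps $\mathbb D$ analytically into $\mathbb D$. Its modulus is $|\mathcal B_0(z)|$ at $\zeta=0$ and $|\mathcal B_A(z)|$ at $\zeta=\epsilon$. The Schwarz–Pick lemma gives $|\mathcal B_0|\le|\mathcal B_A|+\epsilon$ on $\mathbb D$. Consequently,
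$$|\lambda-\mathcal B_0|+|\mathcal B_A|\ge|\lambda|-\epsilon\qquad(\lambda\in\mathbb C).$$
By the corona theorem, the spectrum of $X$ lies in $|\lambda|\le\epsilon$, and $\|(\lambda-X)^{-1}\|=O((k/\epsilon)^3)$ on the circle $|\lambda|=\epsilon(1+1/k)$. Cauchy's formula for $X^{k-1}$ on this circle gives the bound. ∎

**Theorem 2.** There is an absolute constant $c_0$ with the following property. If $k\ge4$ is an integer and
$$\gamma:=c_0k^4\epsilon^{k-3}\sqrt n<1,\tag{6}$$
then every family of order $n$ and radius $\epsilon$ has a polytopic cover of order $kn$ that satisfies (3) with $K=0$.

*Proof.* Take $c_0=2c_1$ and $\eta=c_1k^3\epsilon^{k-3}$, so that $\eta<1/2$.

On $\mathbb T$, the function $|\chi_0|^2\tau_0$ is a positive even trigonometric polynomial of degree less than $n$. By the Fejér–Riesz theorem it equals $|p|^2$ for a real Schur polynomial $p$. After multiplication by a power of $z$, we may take $p$ of degree $n$. Put $f=\chi_0^{k-1}p$.

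Consider the space
$$\mathcal K=H^2\ominus\mathcal B_0^kH^2=\{h/(\chi_0^*)^k:\deg h<kn\}.$$
Choose an orthonormal basis $e_i/(\chi_0^*)^k$ with real polynomials $e_i$. The reproducing kernel of $\mathcal K$ has diagonal $|(\mathcal B_0^k)'|=k\tau_0$ on $\mathbb T$. Therefore
$$\sum_i|e_i|^2=k\tau_0|\chi_0|^{2k}=k|f|^2\quad\text{on }\mathbb T.\tag{7}$$
Neither $f$ nor the $e_i$ depend on the plant.

Now fix a plant, and let $\Pi:H^2\to H^2/\mathcal B_AH^2$ be the quotient map. We have $f/(\chi_0^*)^k=\mathcal B_0^{k-1}\,p/\chi_0^*$, and $p/\chi_0^*$ has $H^2$ norm $\sqrt n$. By Lemma 2,
$$\big\|\Pi\big(f/(\chi_0^*)^k\big)\big\|\le\eta\sqrt n.$$
Let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. Since $\|X\|\le1$,
$$\Pi P_{\mathcal K}\Pi^*=I-X^k(X^k)^*\succeq(1-\eta^2)I.$$
Hence some element of $\mathcal K$ of norm at most $2\eta\sqrt n$ has the same image under $\Pi$ as $f/(\chi_0^*)^k$.

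In other words, $\chi_A$ divides $f-\sum_ia_ie_i$ for some $a$ with $\|a\|\le2\eta\sqrt n$. Taking real parts, we may assume that $a$ is real. Divide by the leading coefficient of $f$. By (7), Lemma 1 applies with $h_i=e_i/\sqrt k$ and $v=-\sqrt k\,a$, for which $\|v\|\le2\eta\sqrt{kn}\le\gamma$. ∎

**Remark 1.** When $N>n$, the true model has cancelled stable modes, so the controllability required in [1] must be relaxed to stabilizability. The construction also supplies an observer matrix, $F=A_f$. In the notation of Lemma 1, $\sum_t\|C_NF^tL\|\le2N$ by the peak-gain bound of [14]. Suppose $\gamma\le1/(16N)$, which asymptotically needs three times the order in (6), and take $\gamma'=2\gamma$. The denominator errors then use at most half of a symmetric output bound. The invariance condition of [1, Assumption 2] can thus be met if the input and disturbance sets are small and the unmeasured states are loosely constrained. We make no claim about the terminal set of [1].

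### B. Stability of the frozen models

**Theorem 3.** For every integer $N>n(1+\epsilon)/(1-\epsilon)$, every family of order $n$ and radius $\epsilon$ has a polytopic cover of order $N$ in which all denominators are Schur.

*Proof.* For $z\in\mathbb T$, the function $\zeta\mapsto\operatorname{Re}\operatorname{tr}\,(zI+A(\zeta))(zI-A(\zeta))^{-1}$ is positive and harmonic on $\mathbb D$. It equals $\tau_0(z)$ at $0$ and $\tau_A(z)$ at $\epsilon$. Harnack's inequality gives $\tau_A<(N/n)\tau_0$. Thus
$$\vartheta(\theta)=\frac12\int_0^\theta\Big(\frac Nn\tau_0-\tau_A\Big)(e^{\mathrm is})\,ds$$
is odd and strictly increasing, and it grows by $\pi(N-n)$ over a period. Let $\varphi$ be the real monic polynomial whose zeros are the $N-n$ points $e^{\mathrm i\theta}$ with $\cos\vartheta(\theta)=0$. The real function $\varphi(e^{\mathrm i\theta})e^{-\mathrm i(N-n)\theta/2}$ has the sign of $\cos\vartheta(\theta)$.

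Put $\Phi=z^N(\chi_0/z^n)^{N/n}$ for $|z|\ge1$. Since $\arg\chi_A(e^{\mathrm i\theta})=\frac12\int_0^\theta(n+\tau_A)$, we obtain
$$\operatorname{Re}(\chi_A\varphi/\Phi)=|\chi_A\varphi/\Phi|\,|\cos\vartheta|\ge0\quad\text{on }\mathbb T.$$
The monic polynomials $g$ of degree $N$ with $\operatorname{Re}(g/\Phi)\ge0$ on $\mathbb T$ form a closed convex set. By the minimum principle, none of them vanishes in $|z|>1$.

By compactness of (1), the strict Harnack inequality persists when all matrices are divided by some $\rho<1$ close to one. Applying the argument to those matrices and rescaling, we get a compact convex set of denominators with zeros in $|z|\le\rho$. A slightly larger polytope consists of Schur polynomials. The numerators are enclosed as in Lemma 1. ∎

## V. Components Required for the Lower Bound

The example has about $n/2$ independently uncertain modes. A mode with at most $k$ model poles near it forces a relative variation of about $\epsilon^k$ in the model. A suitable parameter path adds these variations up to about $\epsilon^k\sqrt n$.

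In Sections V and VI and in Appendix I, we fix $\epsilon_0<1$, take $n$ odd and sufficiently large, and assume
$$\epsilon\le\epsilon_0,\qquad k\ge1,\qquad\epsilon^k\sqrt n\ge(\log n)^{21},\qquad N\le(k+\tfrac12)n,\tag{8}$$
with $k$ an integer. Implied constants depend only on $\epsilon_0$. With $\ell=\lceil\log n\rceil$, we have $k=O(\ell)$ and $N=O(n\ell)$.

### A. The plant family

Set
$$J=\frac{n-1}2,\quad\delta=n^{-4},\quad r=1-\delta,\quad\sigma=\frac{\epsilon\delta}{\ell^2},\quad\omega_j=e^{\mathrm i\pi(1+j/J)/3}\quad(1\le j\le J).$$
The $\omega_j$ are at least $1/J$ apart. The disc automorphisms $\phi_j(s)=\omega_j(r+s)/(1+rs)$ satisfy
$$|\phi_j(s)-\phi_j(s')|\ge\tfrac\delta4|s-s'|\quad(s,s'\in\mathbb D),\qquad|\phi_j(s)-\omega_j|\asymp1-|\phi_j(s)|\asymp\delta\quad(|s|\le\sqrt{\epsilon_0}).\tag{9}$$

Let $\mathcal W$ be the set of $w\in\mathbb C^J$ for which every $w_j/\epsilon$ is an $\ell^2$-th root of unity. For $w\in\mathcal W$, put $\lambda_j=\phi_j(w_j)$ and
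$$G_w(z)=\frac1z+\sigma\sum_{j=1}^J\Big(\frac1{z-\lambda_j}+\frac1{z-\bar\lambda_j}\Big).\tag{10}$$

Write $[\lambda]$ for the real $2\times2$ matrix of multiplication by $\lambda$. Then (10) has a minimal realization with $A=\operatorname{diag}(0,[\lambda_1],\dots,[\lambda_J])$ and fixed $B,C$. The $j$-th block has the form (1), with $\Delta=[w_j]$ and
$$\begin{bmatrix}A_0&E_1\\E_2&H\end{bmatrix}=\begin{bmatrix}r[\omega_j]&\sqrt{1-r^2}\,[\omega_j]\\\sqrt{1-r^2}\,I&-rI\end{bmatrix}.$$
This matrix is orthogonal, so the family has radius $\epsilon$. Its convex hull in physical coordinates consists of minimal plants with $\|A\|<1$.

Let $\Psi$ be any cover of order $N$, and select a model $(g_w,b_w)\in\Psi$ of each $G_w$. Multiply each pair by a positive constant so that
$$g_w=\mathcal B_wo_w,\qquad o_w(z)=\prod_{i=1}^N(1-a_iz),\quad|a_i|\le1,$$
where $\mathcal B_w$ is a Blaschke product. The zeros of $\mathcal B_w$ are those of $g_w$ in $\mathbb D$, and they include the $\lambda_j$. On $\mathbb T$ we have $|g_w|=|o_w|\le2^N$.

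For $e\in\mathbb R^2$, define
$$g_w^e=e_1g_w-e_2b_w=g_w\,(e_1-e_2G_w).$$
The vector $e$ stands for the pair $(y_t,u_t)$ in (2). Let $\Gamma=\{e^{\mathrm i\theta}:\pi/4\le\theta\le3\pi/4\}$.

**Lemma 3.** For every $w\in\mathcal W$ and every unit vector $e$:

(a) $|g_w^e|\le2|g_w|$ on $\mathbb T$.

(b) $|g_w^e(z)|\ge|g_w(z)|/4$ if $z$ is within $1/100$ of $\Gamma$ and at distance at least $10\sigma$ from all the $\lambda_j$. This includes all $z\in\Gamma$.

(c) For each $j$, $g_w^e$ has a zero $\phi_j(s)$ with $|s-w_j|\le40\epsilon/\ell^2$.

*Proof.* At most one nonzero pole lies within $1/(4J)$ of any point. If $z$ is at distance at least $10\sigma$ from all nonzero poles, then
$$|G_w(z)-1/z|\le1/10+4nJ\sigma\le1/5.$$
This covers $z\in\mathbb T$ by (9), and gives (a).

On $\Gamma$ we have $|e_1-e_2/z|^2\ge1-|\cos\theta|>0.29$. Hence $|e_1-e_2/z|\ge1/2$ within $1/100$ of $\Gamma$, which gives (b).

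The same bounds allow Rouché's theorem on the circle $|z-\lambda_j|=10\sigma$. They show that $(z-\lambda_j)(e_1-e_2G_w)$ has a zero inside this circle, as $(z-\lambda_j)(e_1-e_2/z)$ does. Since $g_w(\lambda_j)=0$, that point is a zero of $g_w^e$. Now (9) gives (c). ∎

### B. Separation of the models

Let $T=n^{10}$, let $\mathcal Z$ be the set of $T$-th roots of unity in $\Gamma$, and put
$$m_w(z)=\max\{|g_w(z)|,\,e^{-n^2}\}.$$
The next lemma is a sampled form of the maximum principle.

**Lemma 4.** Let $h$ be a polynomial of degree at most $N$, with $|h|\le2^{N+2}$ on $\mathbb T$ and $|h|\le\eta\,m_w$ on $\mathcal Z$. Then
$$|h(\mu)|\le(4\eta+e^{-n})\,|o_w(\mu)|$$
at every point $\mu=\phi_j(s)$ with $|s|\le\sqrt{\epsilon_0}$.

*Proof.* See Appendix I. ∎

**Lemma 5.** For every $w'\in\mathcal W$ and every unit vector $e$, the fraction of $w\in\mathcal W$ that satisfy
$$|g_w^e-g_{w'}^e|\le\frac{\epsilon^k}{100}\,m_{w'}\quad\text{on }\mathcal Z\tag{11}$$
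is at most $\exp(-\Omega(n/\ell^3))$.

*Proof.* The discs $|z-\omega_j|<1/(2J)$ are disjoint and lie in the upper half-plane. Together they contain at most $N/2$ zeros of the real polynomial $g_{w'}$. Call $j$ *good* if its disc contains at most $k$ zeros. By (8), the number of good indices is at least
$$J-\frac N{2(k+1)}\ge\frac n{4(k+1)}-\frac12=\Omega(n/\ell).$$
We show that (11) excludes one of the $\ell^2$ possible values of $w_j$ for each good $j$. The lemma then follows.

Fix a good $j$ and let $\Theta=\mathcal B_{w'}\circ\phi_j$. Consider a zero $a\in\mathbb D$ outside the $j$-th disc, and $z=\phi_j(s)$ with $|s|=\epsilon$. Then
$$1-\Big|\frac{z-a}{1-\bar az}\Big|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}\le\frac{2(1-|z|^2)}{|z-a|}=O(\delta J).$$
The product of all such factors therefore has modulus at least $1/2$. Each of the at most $k$ remaining factors is a disc automorphism in $s$. By Jensen's formula, its logarithmic mean on $|s|=\epsilon$ is at least $\log\epsilon$. Hence
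$$\Theta_*:=\max_{|s|=\epsilon}|\Theta(s)|\ge\epsilon^k/2\ge1/n.$$

Since $|\Theta|\le1$ on $\mathbb D$, the three circles theorem gives $|\Theta|\le\Theta_*^{1-1/\ell}\le3\Theta_*$ for $|s|\le\epsilon^{1-1/\ell}$. Also, $\epsilon^{1-1/\ell}-\epsilon=\Omega(\epsilon/\ell)$. By Cauchy's estimate, $|\Theta|\ge\Theta_*/2$ on a disc of radius $\rho_0=\Omega(\epsilon/\ell)$ around a maximizer $s_*$. This disc does not contain $w_j'$, which is a zero of $\Theta$.

Suppose that $w_j$ is the admissible value nearest to $s_*$. By Lemma 3(c), $g_w^e$ has a zero $\mu=\phi_j(s)$ with $|s-s_*|\le44\epsilon/\ell^2\le\rho_0/2$. By (9), $|\mu-\phi_j(w_j')|\ge\delta\rho_0/8\ge10\sigma$. Lemma 3(b) then gives
$$|g_w^e(\mu)-g_{w'}^e(\mu)|=|g_{w'}^e(\mu)|\ge\frac{\epsilon^k}{16}\,|o_{w'}(\mu)|.$$
By Lemma 4, this is incompatible with (11). ∎

### C. A certificate of obstruction

Let $\xi_1,\xi_2,\dots$ be independent complex random variables whose real and imaginary parts are independent and standard normal. For any pair $(g,b)$, write $g^e=e_1g-e_2b$.

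**Lemma 6.** Let $\mathcal C$ be a finite set of nonnegative linear combinations of the pairs $(g_w,b_w)$. Let $z_1,\dots,z_d\in\mathcal Z$, with repetitions allowed and $1\le d\le n$, and let $\beta_1,\dots,\beta_d>0$. Suppose that, for every unit vector $e$,
$$\max_{(g,b)\in\mathcal C}\max_i\frac{|g^e(z_i)|}{\beta_i}\le3,\qquad\mathbb E\max_{(g,b)\in\mathcal C}\operatorname{Re}\sum_i\xi_i\frac{g^e(z_i)}{\beta_i}\ge\ell\sqrt d.\tag{12}$$
Then $\Psi$ is obstructed.

*Proof.* Define the $T$-periodic sequence $\nu(t)=\operatorname{Re}\sum_i\xi_iz_i^t/\beta_i$, and
$$Y(t,e)=\max_{\mathcal C}\,(g^e(\mathsf q)\nu)(t)=\max_{\mathcal C}\operatorname{Re}\sum_i\xi_iz_i^t\,g^e(z_i)/\beta_i.$$
Rotation invariance gives $\mathbb EY(t,e)\ge\ell\sqrt d$. Since $Y$ is $3\sqrt d$-Lipschitz in $\xi$, Gaussian concentration gives
$$\Pr\{Y(t,e)\le\ell\sqrt d/2\}\le e^{-\ell^2/72}.$$
Take a union bound over the $T$ times and over a $1/n$-net of $7n$ unit vectors. Its total is $o(1)$. Moreover, $\sum_i|\xi_i|\le2d$ with probability at least $1/3$. On this event, $Y$ changes by at most $6$ when $e$ moves by $1/n$. Hence there is a realization with $Y(t,e)>0$ for all $t$ and all unit vectors $e$.

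For this realization and each $t$, the origin is interior to the convex hull of the planar points
$$\big((g_w(\mathsf q)\nu)(t),\,(b_w(\mathsf q)\nu)(t)\big),\qquad w\in\mathcal W.$$
This property is unaffected by positive scaling of the pairs, so it holds for the original monic models. By continuity and periodicity, it persists for $\tilde\nu(t)=\rho^t\nu(t)$ with some $\rho>1$. As $\Psi$ is convex, there is a $T$-periodic sequence $(g_t,b_t)\in\Psi$ with
$$(g_t(\mathsf q)\tilde\nu)(-t-1)=(b_t(\mathsf q)\tilde\nu)(-t-1)=0\qquad\forall t\in\mathbb Z.\tag{13}$$

Along this path, (2) and (13) give
$$(x_{t+1}(\mathsf q)\tilde\nu)(-t-1)=(x_t(\mathsf q)\tilde\nu)(-t)$$
for every input. Thus (4) holds with $cx=(x(\mathsf q)\tilde\nu)(0)$ and $\Lambda=\rho^T$. If $c$ were zero, $\tilde\nu$ would vanish at $0,\dots,N-1$. The monic recursions in (13) would then force $\nu\equiv0$, contradicting $Y>0$. ∎

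## VI. Lower Bound and Sharp Threshold

A class of real functions *$\alpha$-shatters* the points $z_1,\dots,z_d$ if there are levels $t_i$ with the following property. For every choice of signs $s_i=\pm1$, some function $F$ in the class satisfies $s_i(F(z_i)-t_i)\ge\alpha$ for all $i$.

We use the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [12]; see also [13, Ch. 12]. Consider a class of functions from an $m$-point set to an interval of length $D\ge8\alpha$. If no $d$ points are $\alpha$-shattered, the class can be partitioned into at most
$$\exp\big(O(d\log^2(mD/\alpha))\big)\tag{14}$$
parts, each of diameter at most $8\alpha$ in the maximum norm. The implied constant is absolute.

**Theorem 4.** For every $\epsilon_0<1$ there is an $n_0$ with the following property. If $n\ge n_0$ is odd and (8) holds, then every cover of order $N$ of the family (10) is obstructed.

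*Proof.* We construct the data of Lemma 6. Consider the functions $\log m_w$ on $\mathcal Z$, which take values in an interval of length $2n^2$. Put $\alpha_1=2\log\ell$.

*Case 1: some $d=\ell^3$ points $z_i$ are $\alpha_1$-shattered.* Let $\beta_i=e^{t_i+\alpha_1}$. For each $i$ there is a $w^i$ with
$$m_{w^i}(z_i)\ge\beta_i,\qquad m_{w^i}(z_l)\le\beta_l/\ell^4\quad(l\ne i).$$
In particular $\beta_i>e^{-n^2}$, so $|g_{w^i}(z_i)|\ge\beta_i$. Scale this pair down to a pair $(g_i,b_i)$ with $|g_i(z_i)|=\beta_i$. By Lemma 3, for every unit vector $e$,
$$\tfrac14\le|g_i^e(z_i)|/\beta_i\le2,\qquad|g_i^e(z_l)|/\beta_l\le2/\ell^4\quad(l\ne i).$$

Let $\mathcal C$ consist of all subset sums of these $d$ pairs. The first condition in (12) holds. For the second, select the indices $i$ with $\operatorname{Re}(\xi_ig_i^e(z_i))>0$. The expectation is then at least
$$d\Big(\frac1{4\sqrt{2\pi}}-\frac4\ell\Big)\ge\ell\sqrt d.$$

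*Case 2: no $\ell^3$ points are $\alpha_1$-shattered.* By (14), there is a set $\mathcal G\subset\mathcal W$ of relative size $\exp(-O(\ell^5))$ such that
$$\beta(z):=\max_{w\in\mathcal G}m_w(z)\le\ell^{16}\,m_{w'}(z)\qquad(w'\in\mathcal G,\ z\in\mathcal Z).$$

Fix a unit vector $e$. Regard the real and imaginary parts of $g_w^e/\beta$, for $w\in\mathcal G$, as one function on two copies of $\mathcal Z$ with values in $[-2,2]$. Put
$$\alpha_2=\frac{\epsilon^k}{1600\,\ell^{16}},\qquad d_0=\lfloor n/\ell^6\rfloor.$$
Any two members of a part of diameter at most $8\alpha_2$ satisfy (11). By Lemma 5, such a part has relative size at most $\exp(-\Omega(n/\ell^3))$ in $\mathcal W$. If no $d_0$ points were $\alpha_2$-shattered, (14) would split $\mathcal G$ into $\exp(O(n/\ell^4))$ such parts, contradicting its size. Hence some $d_0$ points are $\alpha_2$-shattered.

For a tuple $\mathbf z$ of points of $\mathcal Z$, define the seminorm
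$$\|e\|_{\mathbf z}=\mathbb E\max_{w\in\mathcal G}\operatorname{Re}\sum_i\xi_i\,g_w^e(z_i)/\beta(z_i)$$
on $\mathbb R^2$. Take for $\mathbf z$ the shattered points. At each of them, keep only the component of $\xi_i$ that multiplies the shattered coordinate. By Jensen's inequality, this does not increase the expectation. Choosing $w$ to match the signs of the remaining Gaussians gives
$$\max_{\mathbf z\in\mathcal Z^{d_0}}\|e\|_{\mathbf z}\ge\sqrt{2/\pi}\,\alpha_2d_0\qquad\text{for every unit vector }e.\tag{15}$$

It remains to find one tuple that works for all $e$. We use Auerbach's argument. Each seminorm is the support function of a compact symmetric set $U_{\mathbf z}\subset\mathbb R^2$. By (15), the union of these sets over $\mathbf z\in\mathcal Z^{d_0}$ spans $\mathbb R^2$. Choose $u_1\in U_{\mathbf z^1}$ and $u_2\in U_{\mathbf z^2}$ in this union so that $|\det(u_1,u_2)|$ is maximal. By Cramer's rule, every point of the union equals $a_1u_1+a_2u_2$ with $|a_1|,|a_2|\le1$. Therefore
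$$\max_{\mathbf z\in\mathcal Z^{d_0}}\|e\|_{\mathbf z}\le\|e\|_{\mathbf z^1}+\|e\|_{\mathbf z^2}\le2\|e\|_{(\mathbf z^1,\mathbf z^2)},$$
where the last step is Jensen's inequality again.

The concatenated tuple has $d=2d_0$ points, and its seminorm is at least $\alpha_2d_0/3$ on unit vectors. By (8),
$$\alpha_2\sqrt{d_0}=\Omega\big(\epsilon^k\sqrt n/\ell^{19}\big)=\Omega(\ell^2),$$
so $\alpha_2d_0/3\ge\ell\sqrt d$. Thus (12) holds for $\mathcal C=\{(g_w,b_w):w\in\mathcal G\}$ and $\beta_i=\beta(z_i)$. ∎

**Corollary 1.** For every fixed $\epsilon\in(0,1)$, as $n\to\infty$, both $N_{\rm Q}(n,\epsilon)$ and $N_{\rm S}(n,\epsilon)$ equal
$$\frac{n\log n}{2\log(1/\epsilon)}+O(n\log\log n).$$

*Proof.* For the upper bound, use Theorem 2 with
$$k=3+\left\lceil\frac{\frac12\log n+5\log\log n}{\log(1/\epsilon)}\right\rceil.$$
For the lower bound, let $n'\in\{n-1,n\}$ be odd, and use Theorem 4 at order $n'$ with
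$$k=\left\lfloor\frac{\frac12\log n'-21\log\log n'}{\log(1/\epsilon)}\right\rfloor.\qquad∎$$

**Remark 2.** Up to lower-order terms, the quadratic condition (3) is thus no more demanding in the worst case than the mere absence of an unstabilizable path. Polytopic or parameter-dependent Lyapunov functions and gain scheduling cannot improve the leading term. Nor does any fixed multiple of the plant order tolerate a fixed radius. For fixed $k\ge4$ and large odd $n$, the largest radius for which (3) can be guaranteed at order $kn$ lies between $\Omega(n^{-1/(2k-6)})$ and $n^{-1/(2k)}(\log n)^{21/k}$.

**Remark 3.** The lower bounds also limit the multivariable setting of [1], which contains the SISO case. Theorem 4 is asymptotic, and we have not optimized $n_0$. It does not apply to approximate models, or to schemes that exploit the constancy of the true parameter and restrict how the estimate moves, as [4] does.

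## VII. Numerical Example

Take $n=4$ in (5), so that $\theta_0=\sqrt2-1\approx0.414$. With $\epsilon=1/2$, every plant is controllable and observable and satisfies $\|A\|\le1/2$. Nevertheless, the midpoint of the two extreme canonical models is
$$\frac{z^2+1}{z^4+6\theta_0^2z^2+\theta_0^4}=\frac{z^2+1}{(z^2+1)(z^2+\theta_0^4)}.$$
It has uncontrollable modes at $\pm\mathrm i$. No polytope of order four for this family satisfies the assumptions of [1] or [4].

Now multiply numerator and denominator by $(z+\theta)^4$, which gives $g=(z^2-\theta^2)^4$. Put $a_j=\binom4j\theta_0^{2j}$ for $j=1,\dots,4$. Then
$$\gamma=\sum_ja_j=(1+\theta_0^2)^4-1\approx0.884<1.$$
The coefficient of $z^{8-2j}$ in $g$ has modulus at most $a_j$. Lemma 1 applies with $f=z^8$ and $h_j=\sqrt{a_j/\gamma}\,z^{8-2j}$. At order eight, the same family therefore has a polytopic cover satisfying (3) with $K=0$.

## VIII. Conclusion

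A common Lyapunov function in physical coordinates need not survive the passage to a convex set of canonical models. For stable SISO families with norm-bounded uncertainty, the minimal order can be guaranteed to tolerate only a relative uncertainty of order $1/n$. Exact overparametrization restores any fixed radius $\epsilon$ at the worst-case order $(\frac12+o(1))\,n\log n/\log(1/\epsilon)$. No design that requires a bounded robust control invariant set with nonempty interior for the whole model set can do with less. The factor $\log n$ is caused by parameter variation, since frozen stability needs only linear order. The corresponding upper bound for open-loop unstable families remains open.

## Appendix I

We prove Lemma 4. Let $\varrho=n^{-6}$ and $F(z)=o_w((1-\varrho)z)$. For $|a|\le1$,
$$|1-(1-\varrho)a|^2-(1-\varrho)|1-a|^2=\varrho\big(1-(1-\varrho)|a|^2\big)\ge0.$$
Hence $|g_w|\le(1-\varrho)^{-N/2}|F|\le2|F|$ on $\mathbb T$. Also $|F|\ge\varrho^N\ge e^{-n^2}$ there. Thus $m_w\le2|F|$ on $\mathbb T$.

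Define
$$U(z)=\frac{h(z)}{F(z)}\Big(\frac{1+\bar\omega_jz}2\Big)^{n^3}.$$
On $\mathcal Z$ we have $|U|\le2\eta$. On $\mathbb T\setminus\Gamma$, the angle to $\omega_j$ is at least $\pi/12$, so
$$|U|\le2^{N+2}e^{n^2}\cos(\pi/24)^{n^3}\le e^{-2n}.$$
Therefore $|U|\le2\eta+e^{-2n}$ at all $T$-th roots of unity.

For $|z|\le1+\varrho/2$, each factor of $F$ has modulus at least $\varrho/2$. So $U$ is analytic there and bounded by $e^{O(N\log n)}\le e^{n^2}$. By Cauchy's estimates, $U$ differs on the closed unit disc by at most $e^{-2n}$ from its Taylor polynomial of degree $n^9$.

By Bernstein's inequality, the maximum of this polynomial on $\mathbb T$ is at most $(1-\pi/n)^{-1}$ times its maximum over the $T=n^{10}$ roots of unity. It follows that $|U|\le3\eta+4e^{-2n}$ on the closed disc.

Finally, let $\mu=\phi_j(s)$ with $|s|\le\sqrt{\epsilon_0}$. By (9),
$$\Big|\frac{1+\bar\omega_j\mu}2\Big|^{n^3}\ge(1-O(\delta))^{n^3}=1-o(1),\qquad\Big|\frac{F(\mu)}{o_w(\mu)}\Big|\le\big(1+O(\varrho/\delta)\big)^N=1+o(1).$$
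Substituting these into the definition of $U(\mu)$ gives the claim. ∎
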